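# PALAIS-SMALE WEIGHTS OF FAST GROWTH AND THE DIMENSION OF EXCEPTIONAL PARAMETER SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider families $A-\lambda B$ of locally Lipschitz functionals, with $B\ge0$ and $A+B$ growing at least like $\|x\|^q$, $q>1$, under a Palais-Smale condition whose radial weight grows too fast for the deformation lemma. We characterize the sets of parameters on which the minimax principle can fail. For the weight $(1+\|x\|)^\beta$, $\beta>1$, their largest dimension is $(\beta-1)/(\beta+q-1)$.

We then treat the Dirichlet problem $-\Delta u=\lambda g(x,u)$ in a smooth bounded domain. Here $g\ge0$ is superlinear, of subcritical power growth and $o(u)$ at zero, and $g+Lu$ is nondecreasing in $u$ for some $L$; jumps are allowed. With no Ambrosetti-Rabinowitz or Palais-Smale condition, we obtain a positive solution for all $\lambda>0$ outside a closed set of Hausdorff dimension at most $1-\kappa$. The number $\kappa>0$ depends only on the space dimension and the growth exponent.

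**AMS (MOS) Subject Classification.** 58E05, 49J52, 35J61, 28A78

## 1. INTRODUCTION AND STATEMENTS OF RESULTS

This paper connects two substitutes for the Palais-Smale condition. The weighted conditions of Cerami [7], Kourogenis and Papageorgiou [15] and Kristály, Motreanu and Varga [16] apply to a given functional. The monotonicity trick of Struwe [19] and Jeanjean [13] applies to almost every member of a family. We show that between "every" and "almost every" there is a scale of fractal exceptional sets, indexed by the weight. This point of view leads to our main result, Theorem 3, which replaces measure zero by dimension less than one in a classical existence theorem.

For a locally Lipschitz functional $f$ on a Banach space $X$, we denote by $f^0$ and $\partial f$ the generalized directional derivative and gradient of Clarke [9], and we put

$$|\partial f|(x)=\min\{\|x^*\|:x^*\in\partial f(x)\}.$$

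Critical points are the zeros of this lower semicontinuous function.

A *weight* is a continuous nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$. Following [16], the *$(\varphi-C)_c$-condition* requires that a convergent subsequence can be extracted whenever $f(x_n)\to c$ and $\varphi(\|x_n\|)|\partial f|(x_n)\to0$. The faster $\varphi$ grows, the weaker the condition is. Set

$$T(r)=\int_r^\infty\frac{dt}{\varphi(t)}.$$

The weights in [16] are globally Lipschitz, so they grow at most linearly. Zhong [20] proved a minimax theorem for differentiable functionals whenever $T(0)=\infty$. We deal with the remaining case, and assume from now on that $T(0)<\infty$.

Let $\Lambda=[\lambda_0,\lambda_1]\subset(0,\infty)$ and $q>1$. We consider $f_\lambda=A-\lambda B$, $\lambda\in\Lambda$, under two hypotheses.

a) $A,B:X\to\mathbb R$ are locally Lipschitz, $B\ge0$, and $\|x\|^q\le C(1+A(x)+B(x))$ on $X$.

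b) $Q$ is a compact metric space, $Q_0\subset Q$ is closed and nonempty, $\gamma_0\in C(Q_0,X)$, and $\Gamma$ is the set of continuous extensions of $\gamma_0$ to $Q$. For all $\lambda\in\Lambda$,

$$c(\lambda):=\inf_{\gamma\in\Gamma}\max_Q f_\lambda\circ\gamma>\max_{Q_0}f_\lambda\circ\gamma_0 .$$

Hypothesis b) covers the mountain pass, saddle point and linking geometries. The *failure set* of the family consists of the $\lambda\in\Lambda$ such that $f_\lambda$ satisfies $(\varphi-C)_{c(\lambda)}$ and yet $c(\lambda)$ is not a critical value.

To measure this set we introduce the gauge

$$h(\delta)=\inf_{r\ge0}\,\{\delta r^q+T(r)\},\qquad\delta\ge0 .$$

It is continuous, concave, nondecreasing and bounded by $T(0)$. Moreover $h(0)=0$, and $h(\delta)/\delta\to\infty$ as $\delta\to0$. For $E\subset\Lambda$ let

$$V(E)=\sup\Big\{\sum_i h(s_{i+1}-s_i):\ s_1<\dots<s_n,\ s_i\in E\Big\}.$$

We call a set *$\varphi$-thin* if it is a countable union of sets on which $V$ is finite.

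**Theorem 1.** (Minimax Principle) *Under* a) *and* b)*, the failure set is $\varphi$-thin.*

**Theorem 2.** *Let $E\subset\Lambda$ be $\varphi$-thin. Then there is a family satisfying* a) *and* b)*, of mountain pass type, whose failure set contains $E$. One can take $X=\mathbb R^2$ with the $\ell^q$-norm and $A(x)=\|x\|^q$.*

**Remark 1.** For $\varphi(r)=(1+r)^\beta$, $\beta>1$, the gauge is comparable near $0$ to $\delta^s$, where

$$s=\frac{\beta-1}{\beta+q-1}.$$

If $V(E)<\infty$, every $\delta$-separated subset of $E$ has $O(\delta^{-s})$ points. So thin sets have Hausdorff and packing dimension at most $s$. This value is attained by the symmetric null Cantor set whose gaps of generation $j$ have length proportional to $(2^jj^2)^{-1/s}$. Thus $s$ increases from $0$, at Cerami's weight, towards $1$ as $\beta\to\infty$. Sums of this kind also describe the critical values of smooth functions of one variable; see Bates and Norton [2].

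We turn to a problem for which no compactness condition has to be assumed. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a smooth bounded domain, and let $1<p<(N+2)/(N-2)$, with $p<\infty$ if $N=2$. Let $g:\Omega\times[0,\infty)\to[0,\infty)$ be measurable in $x$ and satisfy:

$(g_1)$ $g(x,t)\le C(1+t^p)$;

$(g_2)$ $g(x,t)/t\to0$ as $t\to0$, uniformly in $x$;

$(g_3)$ $g(x,t)/t\to\infty$ as $t\to\infty$, for $x$ in a set of positive measure;

$(g_4)$ $g(x,t)+Lt$ is nondecreasing in $t$, for some constant $L\ge0$.

We look for $u\in\bigcap_{r<\infty}W^{2,r}(\Omega)$ such that

$$-\Delta u\in\lambda\,[\,g(x,u-0),\,g(x,u+0)\,]\ \text{ a.e.},\qquad u>0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .\tag{$P_\lambda$}$$

This is the formulation of Chang [8] for discontinuous nonlinearities. If $g$ is continuous in $t$, the inclusion is the equation $-\Delta u=\lambda g(x,u)$.

**Theorem 3.** *There is $\kappa=\kappa(N,p)>0$ with the following property. Assume $(g_1)$–$(g_4)$ and let $\Lambda\subset(0,\infty)$ be a compact interval. Then there is $C$ such that, for every $\delta\in(0,1)$, problem $(P_\lambda)$ has a solution with $\max u\le1/\delta$ for all $\lambda\in\Lambda$ outside at most $C\delta^{\kappa-1}$ intervals of length $\delta$.*

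*In particular, $(P_\lambda)$ is solvable for all $\lambda>0$ outside a closed subset of $(0,\infty)$ of Hausdorff dimension at most $1-\kappa$.*

**Remark 2.** For continuous, uniformly superlinear $g$, existence for every $\lambda$ is known under additional conditions. These include the superquadraticity condition of Ambrosetti and Rabinowitz [1], growth below the exponent $(N+1)/(N-1)$ (Brezis and Turner [6]), and monotonicity of $g(x,t)/t$ for large $t$ (Miyagaki and Souto [17]).

Without such conditions, the monotonicity trick gives almost every $\lambda$; see Jeanjean [13], Jeanjean and Toland [14] and Schechter and Zou [18]. Those results do not need $(g_4)$. We know of no earlier bound below one for the dimension of the exceptional set, even for smooth increasing $g$. We have not determined the best $\kappa$.

**Remark 3.** Exceptional parameters do occur under $(g_1)$–$(g_4)$. In the unit ball of $\mathbb R^8$ take

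$$g(x,t)=t^{3/2}\max\{32-24|x|^2t^{1/2},\,8\}.$$

This function is locally Lipschitz, nondecreasing in $t$ and nonincreasing in $|x|$, and $3/2<5/3$. By moving planes (Berestycki and Nirenberg [3]), a solution of $(P_1)$ would be radial. But the radial solution with $u(0)=a^{-2}$ is $(a+|x|^2)^{-2}$, which never vanishes.

**Remark 4.** Theorem 3 is not a formal consequence of Theorem 1, but both come from showing that a monotone critical level is steep at each exceptional parameter. In Theorem 1, a lower bound for the slope of $f_\lambda$ makes the level steep to the left of $\lambda$. In Theorem 3, if the level is not steep on the left, we find a long chain of almost solutions. The maximum principle then makes the level steep on the right.

Localization by varying $\lambda$ is Struwe's idea. The combination of order and variational structure follows Hofer [11], and unordered basin boundaries are familiar from monotone dynamics (Hirsch [10]). The family in Theorem 2 is modelled on the example $x^2+(1-x)^3y^2$ of Brezis and Nirenberg [5].

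All three theorems are proved in the next section.

## 2. PROOFS

We begin with what remains of the deformation lemma when $T$ is finite.

**Lemma 1.** *Let $f=f_\lambda$, $c=c(\lambda)$ and $\varepsilon>0$ satisfy*

$$\max f\circ\gamma_0<c-\varepsilon,\qquad \varphi(\|x\|)|\partial f|(x)\ge\varepsilon\ \text{ whenever }|f(x)-c|\le\varepsilon.\tag{1}$$

*Let $\gamma\in\Gamma$ satisfy $f\circ\gamma\le c+d$, where $0<d\le\varepsilon/2$. Suppose that $\|x\|\le r$ for all $x\in\gamma(Q)$ with $f(x)\ge c$. Then $\varepsilon T(r)\le2d$.*

**Proof.** We use the pseudo-gradient construction of [8] and [16]. By separation, each point $x$ of $W=\{|f-c|<\varepsilon\}$ admits a unit vector $v$ with

$$f^0(x;v)<-\frac{\varepsilon}{2\varphi(\|x\|)}.$$

This inequality persists near $x$, and $f^0(x;\cdot)$ is convex. A partition of unity therefore gives a locally Lipschitz field on $W$, of norm at most $1$, satisfying the same inequality.

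Multiply the field by a Lipschitz cut-off in $f$ which equals $1$ on $[c-\varepsilon/2,c+\varepsilon/2]$ and has compact support in $(c-\varepsilon,c+\varepsilon)$. The resulting flow $\eta$ is global, does not increase $f$, and fixes $\gamma_0(Q_0)$.

For each $t>0$ we have $\eta(\gamma(\cdot),t)\in\Gamma$, so $f(\eta(x,t))\ge c$ for some $x\in\gamma(Q)$. For $0\le s\le t$ it follows that $c\le f(\eta(x,s))\le c+d$ and $\|\eta(x,s)\|\le r+s$. Hence

$$d\ge\frac\varepsilon2\int_0^t\frac{ds}{\varphi(r+s)}.$$

Let $t\to\infty$. □

**Proof of Theorem 1.** Let $F_\varepsilon$ be the set of $\lambda\in\Lambda$ for which (1) holds. The failure set is contained in $\bigcup_nF_{1/n}$, so it suffices to show that $V(F_\varepsilon)<\infty$.

Let $\lambda\in F_\varepsilon$, let $\delta>0$ with $\lambda-\delta\in\Lambda$, and put

$$d=c(\lambda-\delta)-c(\lambda)+\delta .$$

Since $c$ is nonincreasing, $d\ge\delta$. Suppose first that $d\le\varepsilon/2$. Choose $\gamma\in\Gamma$ such that

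$$f_\lambda+\delta B=f_{\lambda-\delta}\le c(\lambda)+d\quad\text{on }\gamma(Q).$$

At the points of $\gamma(Q)$ where $f_\lambda\ge c(\lambda)$ we have $B\le d/\delta$. By a), these points satisfy $\|x\|^q\le C_1d/\delta=:r^q$, with $C_1$ independent of $\lambda$ and $\delta$. Lemma 1 gives

$$h(\delta)\le\delta r^q+T(r)\le(C_1+2/\varepsilon)\,d.$$

If $d>\varepsilon/2$, then $h(\delta)\le T(0)\le 2T(0)d/\varepsilon$. In both cases

$$h(\delta)\le C_\varepsilon\big(c(\lambda-\delta)-c(\lambda)+\delta\big).$$

Along an increasing finite sequence in $F_\varepsilon$ the right-hand sides telescope. Thus $V(F_\varepsilon)<\infty$. □

**Proof of Theorem 2.** For $\delta>0$, let $\rho(\delta)$ be the unique root of

$$q\delta\rho^{q-1}\varphi(\rho)=1 .$$

It is the minimizer in the definition of $h(\delta)$, so $h'=\rho^q$. The function $\rho$ is decreasing, and $\rho(0+)=\infty$.

Write $E=\bigcup_n E_n$ with $E_n\neq\emptyset$ and $V(E_n)<\infty$, and let $J=[\lambda_0/2,2\lambda_1]$. Each $\overline{E_n}$ is a null set, because $h(\delta)/\delta\to\infty$. The components $I$ of $J\setminus\overline{E_n}$ satisfy $\sum_I h(|I|)<\infty$. For $0<\varepsilon\le1$,

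$$\int_J\rho\big(\operatorname{dist}(\mu,E_n)/\varepsilon\big)^q\,d\mu\le2\sum_I\varepsilon\, h(|I|/\varepsilon).$$

Each term $\varepsilon h(|I|/\varepsilon)$ is at most $\min\{h(|I|),\varepsilon T(0)\}$. So we can choose $\varepsilon=\varepsilon_n$ for which the integral is below $2^{-n}$. Define

$$w(\mu)=1+\frac2{\lambda_0}\sum_n\rho\big(\operatorname{dist}(\mu,E_n)/\varepsilon_n\big)^q,\qquad t(\lambda)=1+\int_\lambda^{2\lambda_1}w(\mu)\,d\mu .$$

Put $t_1=t(\lambda_0/2)$. Let $\ell$ be the inverse of $t(\cdot)$ on $[1,t_1]$, extended by constants to $[0,\infty)$. It is nonincreasing and Lipschitz. We take

$$f_\lambda(x)=|x_1|^q+|x_2|^q-\lambda\,\frac{|x_2|^q}{\ell(|x_1|)}.$$

Hypothesis a) is clear.

Let $\Gamma$ consist of the paths from $0$ to $(t_1,2t_1)$, a point where $f_\lambda<0$. Every such path meets the line $x_1=t(\lambda)$, on which $f_\lambda=t(\lambda)^q$. On the other hand, if $t(\lambda)<t'<t_1$ and $Y$ is large, then $f_\lambda\le (t')^q$ on the polygon with vertices

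$$0,\quad(t',0),\quad(t',Y),\quad(t_1,Y),\quad(t_1,2t_1).$$

So $c(\lambda)=t(\lambda)^q$, and b) holds.

Let $\lambda\in E_n$. We show that there is no sequence along which $f_\lambda\to c(\lambda)$ and $\varphi|\partial f_\lambda|\to0$. This puts $\lambda$ in the failure set.

Suppose there is one. By symmetry, its terms may be written $(t,y)$ with $t,y\ge0$. With $\mu=\ell(t)$, the elements of $\partial f_\lambda(t,y)$ have the form

$$\big(\,qt^{q-1}+\lambda\ell'\mu^{-2}y^q,\ \ q(1-\lambda/\mu)y^{q-1}\big),\qquad\ell'\in\partial\ell(t).\tag{2}$$

Take the element of least norm. Since $y\le T(0)\varphi(y)$, its second component times $y$ tends to $0$. This says that $f_\lambda-t^q\to0$, so $t\to t(\lambda)\ge1$ and $\mu\to\lambda$. The first component also tends to $0$, so eventually

$$|\ell'|\,y^q\ge\lambda_0/2 .$$

As $w(\nu)\to\infty$ for $\nu\to\lambda$, we have $\partial\ell(t(\lambda))=\{0\}$. Hence $\mu\ne\lambda$. Put $\delta=2|\mu-\lambda|/\varepsilon_n$. Near $\mu$ we have $w\ge(2/\lambda_0)\rho(\delta)^q$, and therefore $|\ell'|\le(\lambda_0/2)\rho(\delta)^{-q}$.

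It follows that $y\ge\rho(\delta)$, that is, $q\delta y^{q-1}\varphi(y)\ge1$. So $\varphi(y)$ times the second component in (2) has modulus at least $\varepsilon_n/(4\lambda_1)$. This is a contradiction. □

We now prepare the proof of Theorem 3. Write $\Lambda=[\lambda_0,\lambda_1]$. All parameters lie in $J=[\lambda_0/2,2\lambda_1]$, and all constants are uniform on $J$. Put

$$M=2\lambda_1L,\qquad S=(-\Delta+M)^{-1},\qquad\|u\|^2=\int_\Omega(|\nabla u|^2+Mu^2),$$

with Dirichlet conditions. Let $e>0$ be the first eigenfunction of $-\Delta$, with $\max e=1$ and eigenvalue $\mu_1$.

On $C^1_0(\overline\Omega)$ we use the norm $|u|_1=C_0\max|\nabla u|$, where $C_0$ is so large that

$$\|u\|\le|u|_1,\qquad|u(x)|\le|u|_1\,e(x).$$

Let $P$ be the cone of nonnegative functions in this space, with the $C^1$ topology. Recall that $S$ maps $L^{2N}$ boundedly into $C^{1,1/2}(\overline\Omega)$.

**Lemma 2.** *There is $a>0$ such that, if $\|\xi\|_\infty\le H$, $|S\xi|_1\ge\tau$ and $0<\tau\le1\le H$, then*

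$$\|S\xi\|\ge a(\tau/H)^{2N+5}.$$

*If also $\xi\ge0$, then $S\xi\ge a(\tau/H)^{2N+5}e$.*

**Proof.** Let $w=S\xi$, and let $|\nabla w|$ be maximal at $x_0$. Take $\varrho=a_1(\tau/H)^2$ with $a_1$ small. By the $C^{1,1/2}$ bound, $\Omega$ contains a ball of radius $2\varrho$ on which

$$|\nabla w-\nabla w(x_0)|\le\tfrac12|\nabla w(x_0)|.$$

On the concentric ball of radius $\varrho$ we have $e\ge a_2\varrho$, and the integral of $|w|$ is at least $a_2\tau\varrho^{N+1}$. Therefore

$$\int_\Omega|w|e\ge a_3(\tau/H)^{2N+5},$$

which gives the first assertion.

For $\xi\ge0$ we use the uniform Hopf inequality $S\xi\ge a_4\,e\int_\Omega\xi e$. For $M=0$ it is Lemma 3.2 of Brezis and Cabré [4]. It extends to $M>0$ because the two Green functions are comparable (Hueber and Sieveking [12]). Since $\int\xi e=(\mu_1+M)\int we$, the second assertion follows. □

By $(g_4)$, the function $\lambda g(x,t)+Mt$ is nondecreasing in $t$. Let $\psi^-$ and $\psi^+$ be its left and right limits, with $\psi^-(x,0)=0$. For $u\in P$ define

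$$\Phi(u)=S\psi^+(\cdot,u),\qquad\widehat\Phi(u)=\{S\xi:\ \psi^-(\cdot,u)\le\xi\le\psi^+(\cdot,u)\}\subset P .$$

A nonzero $u$ with $u\in\widehat\Phi(u)$ solves $(P_\lambda)$.

The map $\Phi$ is nondecreasing in $u$ and in $\lambda$. By dominated convergence, it is continuous along decreasing sequences. The sets $\widehat\Phi(u)$ are convex. If $u^j\to u$ and $v^j\in\widehat\Phi(u^j)$, then a subsequence of $v^j$ converges in $P$ to an element of $\widehat\Phi(u)$; to see this, take a weak$^*$ limit of the corresponding functions $\xi^j$.

On $P$ consider the continuous functionals

$$B(u)=\int_\Omega\int_0^{u}g(x,t)\,dt\,dx,\qquad f_\lambda(u)=\frac12\int_\Omega|\nabla u|^2-\lambda B(u).$$

The functional $\frac12\|u\|^2-f_\lambda(u)$ is convex, and each $v\in\widehat\Phi(u)$ is a subgradient of it at $u$. Hence

$$f_\lambda(w)\le f_\lambda(u)+\tfrac12\|w-v\|^2-\tfrac12\|u-v\|^2,\qquad w\in P .\tag{3}$$

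In particular,

$$f_\lambda(w)\le f_\lambda(u)-\tfrac12\|w-u\|^2\quad\text{for $w$ on the segment from $u$ to $v$.}\tag{4}$$

Let $U_\lambda=\{u\in P:\Phi^n(u)\to0\}$, and let $Z_\lambda$ be its boundary relative to $P$. From here on, $c$ denotes the level

$$c(\lambda)=\inf_{Z_\lambda}f_\lambda .$$

For $u\in Z_\lambda$ and $v\in U_\lambda$, let $\Pi(u,v)$ be the infinite polygon with vertices $u,v,\Phi(v),\Phi^2(v),\dots$, together with its limit $0$.

**Lemma 3.** *The following assertions hold.*

(i) *$U_\lambda$ is open in $P$, and $0\le c(\lambda)<\infty$.*

(ii) *If $u,u'\in Z_\lambda$, there is no $\tau>0$ with $u'-u\ge\tau e$.*

(iii) *If $u\in Z_\lambda$, then $\widehat\Phi(u)$ meets $Z_\lambda$.*

(iv) *Each polygon $\Pi(u,v)$ formed at the parameter $\lambda$ meets $Z_\mu$ for all $\mu\ge\lambda$.*

(v) *For $\lambda'<\lambda$ one has $\inf_{Z_\lambda}f_{\lambda'}\le c(\lambda')$. In particular, $c$ is nonincreasing.*

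**Proof.** If $u\in U_\lambda$, then every element of $P$ below $u$ is in $U_\lambda$. By $(g_2)$, there are $\tau_0>0$ and $\vartheta<1$ with $\Phi(\tau e)\le\vartheta\tau e$ for $0\le\tau\le\tau_0$. So $\tau_0e\in U_\lambda$.

(i) Given $u\in U_\lambda$, choose $n$ with $|\Phi^n(u)|_1<\tau_0$. By continuity along decreasing sequences, $\Phi^n(u+\tau e)\le\tau_0e$ for some $\tau>0$. Then $u+\tau e\in U_\lambda$, which proves openness.

By (4), $f_\lambda\ge0$ on $U_\lambda$. By $(g_3)$ and Fatou's lemma, $f_\lambda(te)<0$ for large $t$. So $U_\lambda\neq P$, the set $Z_\lambda$ is nonempty, and $0\le c(\lambda)<\infty$.

(ii) Otherwise, a point of $U_\lambda$ close to $u'$ would lie above $u$. Then $u\in U_\lambda$, although $U_\lambda$ and $Z_\lambda$ are disjoint.

(iii) Approximate $u$ by points $u^j\in U_\lambda$. A subsequence of $\Phi(u^j)\in U_\lambda$ converges to a point of $\widehat\Phi(u)\cap\overline{U_\lambda}$. The convex set $\widehat\Phi(u)$ also contains $\Phi(u)\notin U_\lambda$, so it meets $Z_\lambda$.

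(iv) We have $U_\mu\subset U_\lambda$. The polygon is connected, and it contains both $0\in U_\mu$ and $u\notin U_\mu$.

(v) Take $u\in Z_{\lambda'}$ almost minimizing $f_{\lambda'}$, and take $v\in U_{\lambda'}$ close to $u$. By (4) and continuity, the supremum of $f_{\lambda'}$ on $\Pi(u,v)$ is arbitrarily close to $c(\lambda')$. Now apply (iv). Monotonicity follows from $f_\lambda\le f_{\lambda'}$. □

The next lemma is the main step.

**Lemma 4.** *There are $m=m(N,p)\ge2$ and $R_0$ with the following property. Let $R\ge R_0$ and $\lambda\in\Lambda$, and suppose that $(P_\lambda)$ has no solution with $\max u\le R^m$. Then*

$$c(\lambda-\delta)-c(\lambda+\delta)\ge R\delta\quad\text{for some }\delta\in[R^{-m},\lambda_0/2].$$

**Proof.** Throughout, $R$ is large, independently of $\lambda$.

*Step 1: choice of the constants.* If $u_{n+1}\in\widehat\Phi(u_n)$, then $u_{n+1}=S\xi_n$ with $0\le\xi_n\le C(1+u_n^p)$. Since $p$ is subcritical, the usual $L^r$ bootstrap leads from $H^1_0$ to $L^\infty$ in a number $n_0=n_0(N,p)\ge1$ of steps. Each step raises the bound to the power $p$, up to a constant. So there is $b=b(N,p)$ such that, along any such sequence,

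$$\|u_{n-n_0}\|\le3R\quad\Longrightarrow\quad\max u_n+\|\psi^+(\cdot,u_n)\|_\infty\le R^b.\tag{5}$$

Let $D=(b+2)(2N+5)$. For $\|\xi\|_\infty\le3R^b$ and $0<\tau\le1/R$, Lemma 2 gives

$$|S\xi|_1\ge\tau\quad\Longrightarrow\quad\|S\xi\|\ge\tau^D,\ \text{ and }\ S\xi\ge\tau^De\ \text{ if }\xi\ge0.\tag{6}$$

Put $\sigma(\tau)=\tau^{2D^2}$ and define, in this order,

$$\tau_1=R^{-D-1},\qquad\zeta=\big(\sigma(\tau_1)/4\big)^D,\qquad\tau_2=\zeta^2,\qquad\varepsilon=\sigma(\tau_2)/2 .$$

Each of these numbers is bounded below by a power of $R$ whose exponent depends only on $N$ and $p$. We can therefore fix $m=m(N,p)\ge b+2$ such that

$$4R^{1-m}<\varepsilon^{2D}.$$

Let $\delta_1=R^{-m}$ and $c=c(\lambda)$. If $c(\lambda-\delta_1)-c\ge R\delta_1$, the lemma holds. We assume the opposite from now on.

*Step 2: a long chain with short steps.* By Lemma 3 (v), there is $u_0\in Z_\lambda$ with

$$f_\lambda(u_0)+\delta_1B(u_0)\le c+2R\delta_1 .$$

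Since $f_\lambda(u_0)\ge c$, we get $B(u_0)\le2R$, and so $\|u_0\|\le C\sqrt R$. By Lemma 3 (iii), we can choose successively

$$u_{n+1}=S\xi_n\in\widehat\Phi(u_n)\cap Z_\lambda .$$

By (4),

$$c\le f_\lambda(u_n)\le c+2R\delta_1,\qquad\sum_n\|u_{n+1}-u_n\|^2\le4R\delta_1<\varepsilon^{2D}.\tag{7}$$

Suppose that $\|u_n\|<2R$ for all $n$. By (5) and (7), the sequence then has a limit point $u\in Z_\lambda$ with $u\in\widehat\Phi(u)$ and $\max u\le R^b$. As $0\notin Z_\lambda$, this contradicts the hypothesis.

So there is a first index $i'$ with $\|u_{i'}\|\ge2R$. Let $i$ be the first index with $\|u_i\|\ge R$, and write $u=u_i$. By (7), $i\ge R/2$ and $\|u\|\le R+1$. The bound in (5) thus holds for $i-1\le n\le i'+1$. Applying (6) to $\xi_n-\xi_{n-1}$ and to $\xi_{i-1}$, we obtain

$$|u_{n+1}-u_n|_1<\varepsilon\quad(i\le n\le i'),\qquad\qquad u\ge R^{-D}e .\tag{8}$$

*Step 3: two barriers just below $u$.* Let $\tau\in\{\tau_1,\tau_2\}$, and let $j\in(i,i']$ be the first index with $|u_j-u|_1\ge2\tau$. Put $y_\tau=\min\{u,u_j\}$. By (8),

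$$u-3\tau e\le y_\tau\le u,\qquad|u_{i+1}-u_{j+1}|_1\ge\tau.\tag{9}$$

We claim that

$$v\in P,\ \ v<y_\tau\text{ in }\Omega\quad\Longrightarrow\quad\Phi(v)\le y_\tau-\tfrac12\sigma(\tau)e\ \text{ and }\ v\in U_\lambda .\tag{10}$$

Let $w_\pm=S\big((\xi_i-\xi_j)_\pm\big)$ and $z=S(\min\{\xi_i,\xi_j\})$. Then

$$u_{i+1}-u_{j+1}=w_+-w_-,\qquad z=u_{i+1}-w_+=u_{j+1}-w_- .$$

By (9), one of the functions $w_\pm$, say $w_+$, has $C^1$ norm at least $\tau^2$. So $w_+\ge\tau^{2D}e$ by (6). Lemma 3 (ii) now forces $|w_-|_1\ge\tau^{2D}$, and (6) gives $w_-\ge\sigma(\tau)e$. The other case is symmetric. Thus both $w_+$ and $w_-$ are at least $\sigma(\tau)e$, and (8) yields

$$z\le y_\tau-\tfrac12\sigma(\tau)e .$$

If $v<y_\tau$ in $\Omega$, monotonicity gives $\psi^+(\cdot,v)\le\min\{\xi_i,\xi_j\}$. Hence $\Phi(v)\le z$, which is the inequality in (10).

In particular $\Phi(z)\le z$. So $\Phi^n(z)$ decreases, and it converges in $P$ to a fixed point of $\Phi$ bounded by $R^b$. By hypothesis, this fixed point is $0$. Thus $z\in U_\lambda$, and (10) is proved.

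*Step 4: a descending orbit makes a long step near $u$.* Let

$$v_0=u-4\tau_2e,\qquad v_k=\Phi^k(v_0).$$

By (8) and (9), $v_0\in P$ and $v_0<y_{\tau_2}$ in $\Omega$. By (10) with $\tau=\tau_2$, all $v_k$ lie strictly below $u$ in $\Omega$, and $v_k\to0$.

Write $y=y_{\tau_1}$ and $\sigma=\sigma(\tau_1)$. Since $y\ge\frac12R^{-D}e$, there is a first index $l$ with $v_l<y$ in $\Omega$. We show that

$$\|v_k-u\|<1\quad\text{for }k=0\text{ and for all }k<l.\tag{11}$$

This is clear for $k=0$. Suppose that $k\ge1$ and $\|v_k-u\|\ge1$. We have

$$u_{i+1}-v_k=S\big(\xi_i-\psi^+(\cdot,v_{k-1})\big),$$

and the argument of $S$ lies between $0$ and $R^b$, because $v_{k-1}<u$. The left-hand side has norm at least $1/R$. By (6), (8) and (9),

$$v_k\le u_{i+1}-R^{-D}e<u-3\tau_1e\le y\quad\text{in }\Omega .$$

So $k\ge l$, which proves (11).

By (10) with $\tau=\tau_1$, we have $v_{l+1}\le y-\frac12\sigma e$. If $l\ge1$, then $v_{l-1}\ge y$ at some point of $\Omega$, so $|v_{l-1}-v_{l+1}|_1\ge\sigma/2$. If $l=0$, then

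$$v_0-v_1\ge(\sigma/2-4\tau_2)e\ge\sigma e/4 .$$

In both cases $|v_{k+1}-v_k|_1\ge\sigma/4$ for some $k\le l$. Every difference $v_{k+1}-v_k$, including the first, has the form $S\xi$ with $\|\xi\|_\infty\le3R^b$. Hence (6) gives $\|v_{k+1}-v_k\|\ge\zeta$ for this $k$.

Let $k_0\le l$ be the first index with $\|v_{k_0+1}-v_{k_0}\|\ge\zeta$. By (11) and the minimality of $k_0$,

$$\|v_k-u\|\le2\quad\text{for all }k\le k_0.\tag{12}$$

*Step 5: the level drops to the right of $\lambda$.* Let $\Pi=\Pi(u,v_0)$. On the segment from $u$ to $v_0$, (3), (7) and (8) give

$$f_\lambda\le c+2R\delta_1+\tfrac12\big(\varepsilon+4\tau_2\|e\|\big)^2\le c+\zeta^3 .$$

By (4), the same bound holds on all of $\Pi$.

Divide $\Pi$ at the point of the segment from $v_{k_0}$ to $v_{k_0+1}$ whose distance from $v_{k_0}$ in the norm $\|\cdot\|$ is $\zeta$. From that point on, (4) gives

$$f_\lambda\le c+\zeta^3-\zeta^2/2 .$$

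Each earlier point $w$ satisfies $\|w-u\|\le3$ by (12), so $\|w\|\ge R-3$. Since $f_\lambda(w)\le c(\lambda_0/2)+1$, it follows that $B(w)\ge2R$.

Put $\delta_2=\zeta^2/(4R)$, which lies in $[R^{-m},\lambda_0/2]$. On both parts of $\Pi$,

$$f_{\lambda+\delta_2}=f_\lambda-\delta_2B\le c+\zeta^3-\zeta^2/2\le c-R\delta_2 .$$

By Lemma 3 (iv), $\Pi$ meets $Z_{\lambda+\delta_2}$. Hence $c(\lambda+\delta_2)\le c-R\delta_2$, and the lemma holds with $\delta=\delta_2$. □

**Proof of Theorem 3.** Let $\kappa=1/m$. By enlarging $C$, we may assume that $\delta=R^{-m}$ with $R\ge R_0$. Let $E_\delta$ be the set of $\lambda\in\Lambda$ for which $(P_\lambda)$ has no solution with $\max u\le1/\delta$.

By Lemma 4, each point of $E_\delta$ is the centre of a closed interval in $J$, of some radius $r\ge\delta$, across which $c$ decreases by at least $Rr$. Vitali's covering lemma provides disjoint intervals of this kind, with radii $r_\nu$, whose fivefold enlargements cover $E_\delta$. Since $c$ is nonnegative and nonincreasing,

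$$R\sum_\nu r_\nu\le c(\lambda_0/2).$$

The number of intervals of length $\delta$ needed to cover $E_\delta$ is therefore at most

$$\sum_\nu\frac{11r_\nu}{\delta}\le\frac{11\,c(\lambda_0/2)}{R\delta}=C\delta^{\kappa-1}.$$

This is the first assertion.

The set of $\lambda\in\Lambda$ for which $(P_\lambda)$ has no solution is contained in every $E_\delta$. So its closure has upper box dimension, and hence Hausdorff dimension, at most $1-\kappa$. Exhausting $(0,\infty)$ by compact intervals gives the second assertion. □
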